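# PivotRank: The Minimax Label Complexity of Active Ranking under Any Distribution of Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider active learning of preferences among $n$ items. The loss is measured under an arbitrary distribution of pairs, and the best ranking has error at most $\nu$. We prove that, up to logarithmic factors, the number of comparisons needed to come within $\varepsilon$ of the best ranking is
$$\min\{n^2,\ n/\sqrt\varepsilon\}+n\nu^2/\varepsilon^2 .$$
The best previous upper bound has $n/\varepsilon$ in place of $n/\sqrt\varepsilon$. Our algorithm, PivotRank, keeps a leader and explores only a neighborhood of it, indexed by ordered partitions of the items. A unimodality-like property shows that this is enough. PivotRank may return a non-transitive predictor, and we prove that this is unavoidable: in a range of noise levels, learners that must return a ranking need polynomially more comparisons.

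## 1 Introduction

A system that learns from pairwise preferences is seldom evaluated on all pairs equally. Some pairs are requested often and others never. Unlabeled pairs are cheap, while each comparison is costly, noisy, and possibly inconsistent with every ranking. We ask how many comparisons are needed to predict as well as the best ranking, up to an additive $\varepsilon$.

For the uniform distribution of pairs, nearly linear bounds are known (Ailon, 2012; Ailon et al., 2014). For arbitrary distributions, the best bounds we know of come from the general theory of active learning. They leave a polynomial gap: for $\varepsilon=1/n$ and $\nu\le\varepsilon$, they place the answer between $n$ and $n^2$.

Our main contribution closes this gap for all $n$, $\nu$ and $\varepsilon$. In the example above, the answer is $n^{3/2}$.

**Table 1.** Labels needed for excess error $\varepsilon\ge 1/n^2$ under an arbitrary distribution of pairs. Logarithmic factors are omitted.

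| Result | Setting | Upper bound | Lower bound |
|---|---|---|---|
| Passive learning | any $\nu$ | $n/\varepsilon+n\nu/\varepsilon^2$ | |
| Hanneke & Yang (2015) | $\nu=0$ | $\min\{n^2,n/\varepsilon\}$ | $n+1/\varepsilon$ |
| Hanneke (2025); Hanneke & Yang (2015) | any $\nu$ | $n/\varepsilon+n\nu^2/\varepsilon^2$ | $n+1/\varepsilon+n\nu^2/\varepsilon^2$ |
| **Theorem 5.1** | any $\nu$ | $n/\sqrt\varepsilon+n\nu^2/\varepsilon^2$ | $n/\sqrt\varepsilon+n\nu^2/\varepsilon^2$ |
| **Theorem 5.3** | output is a ranking, $\varepsilon\ll\nu\le\varepsilon^{2/3}$, $n\ge\varepsilon^{-2}$ | | $n\sqrt\nu/\varepsilon$ |

The design resembles that of UniRank (Gauthier, Gaudel & Fromont, 2022), a bandit algorithm for ranking from clicks. UniRank explores only the ordered partitions adjacent to its leader. A pseudo-unimodality property guarantees that this exposes a wrong leader, so the cost of exploration depends on the size of the neighborhood. A similar principle holds here for label complexity. Our neighborhood has logarithmic size $\tilde O(n\sqrt\varepsilon)$, against $n\log n$ for the set of all rankings.

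As a second contribution, we separate proper from improper agnostic active learning. For $\nu=\varepsilon^{3/4}$ and large $n$, predicting as well as the best ranking takes $\tilde O(n\varepsilon^{-1/2})$ labels. Finding a ranking that does so takes $\Omega(n\varepsilon^{-5/8})$.

Section 2 reviews earlier work and Section 3 defines the setting. Section 4 presents PivotRank and Section 5 states the results. All proofs are in the appendix.

## 2 Related Work

Rankings form a class of VC dimension $n-1$ and star number $\Theta(n^2)$. The earlier rows of Table 1 are general bounds specialized to these values. The lower bound $n\nu^2/\varepsilon^2$ is due to Beygelzimer et al. (2009). Hanneke (2025) matches that term for every class by isolating a region of high variance and sampling it more densely. Our Lemma B.2 is a version of that idea. The main new work is to shrink the relevant region to mass $\tilde O((\nu+\varepsilon)^2/\varepsilon)$ without paying $n/\varepsilon$.

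Ailon (2012) and Ailon et al. (2014) obtain a $(1+\rho)$-approximate ranking from $n\,\mathrm{poly}(\log n,1/\rho)$ comparisons under the uniform distribution. Jamieson & Nowak (2011) assume a low-dimensional embedding of the items.

Generalized sorting also restricts comparisons to a graph. It asks for exact recovery from noise-free answers, under the promise that consecutive items can be compared. Its complexity fell from $\tilde O(n^{3/2})$ (Huang et al., 2011) to $O(n\log^4n)$ (Khanna et al., 2026), and then to the optimal order (Daliri & Mackey, 2026). Several algorithms in this line first learn to predict most comparisons (Kuszmaul & Narayanan, 2021; Khanna et al., 2026). Our case $\nu=0$ is close in spirit to that step, and we do not claim it is beyond their methods. With noise, however, the errors that a ranking can repair may be hidden among $\nu/\varepsilon$ times as many that it cannot.

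We use several classical tools. Our neighbors are containers in the sense of Kleitman & Winston (1982). Our screening routine combines multiplicative weights (Littlestone & Warmuth, 1994) with the random inspections of apple tasting (Helmbold et al., 2000). Theorem 5.3 combines a graph of Ruzsa–Szemerédi (1978) type, Karp's (1972) reduction to feedback arc set, and the parity systems of Bogdanov et al. (2002).

## 3 Learning to Rank in an Active Setting

An instance consists of a known distribution $p$ on unordered pairs of $[n]$ and, for each pair $e$, an unknown distribution on its two orientations. A query to a pair with $p_e>0$ returns an independent draw $Y_e$, called a *label*.

A *predictor* $h$ orients every pair. Its error is
$$\mathrm{err}(h)=\sum_e p_e\,\mathbb P(Y_e\ne h(e)).$$
Every ranking is a predictor, and $\mathrm{OPT}$ denotes the smallest error of a ranking. The learner is given $\nu\ge \mathrm{OPT}$ and must return $h$ with $\mathrm{err}(h)\le \mathrm{OPT}+\varepsilon$. It is *proper* if $h$ is always a ranking. Nothing else is assumed about the noise.

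**Remark 3.1 (Unknown $p$).** In the usual pool-based model, $p$ is unknown and unlabeled pairs are free. One can then estimate $p$ within total variation $\varepsilon$, and simulate a query by waiting for a fresh copy of the pair. This changes every error by at most $\varepsilon$, so our upper bound transfers. The lower bounds transfer because our learner is at least as powerful.

## 4 PivotRank Algorithm

Let $\delta$ be the allowed failure probability. Put $L=c\ln(n/(\varepsilon\delta))$, rounded up, for a large absolute constant $c$, and $P=L^{11}$. In particular $L\ge400$. The notation $\tilde O$ hides a fixed power of $L$.

PivotRank starts from any predictor and runs epochs with accuracies $2^{-1},2^{-2},\dots$, until the accuracy is at most the target. The predictor that enters an epoch is its *leader* $h$. We describe one epoch, write $\varepsilon$ for its accuracy, and put $\alpha=\nu+2\varepsilon$. The previous epoch will ensure $\mathrm{err}(h)\le\alpha$.

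**Statistics.** We write each pair as an *arc* $(u,z)$, where the leader prefers the tail $u$ to the head $z$. Let $\eta_e=\mathbb P(Y_e\neq h(e))$ and $\beta_e=2\eta_e-1$. Reversing the leader on a set $X$ of arcs lowers its error by
$$g(X)=\sum_{e\in X}p_e\beta_e .$$
For a ranking $\sigma$, let $F_\sigma$ be the set of arcs that $\sigma$ reverses.

Two tests are available, each run at most once per arc.

- The *coarse test* uses $O(L)$ labels. It declares $e$ *suspicious* if the empirical value of $\eta_e$ is at least $3/16$. We write $B$ for the set of suspicious arcs.
- The *fine test* applies to suspicious arcs. With $\gamma=\varepsilon/(16\alpha)$, it uses $O(L/\gamma^2)$ labels to get an estimate $\hat\beta_e$ within $\gamma/2$ of $\beta_e$. It returns the *value* $v_e=\max\{0,\hat\beta_e-\gamma/2\}$.

Arcs outside $B$ have value $0$. We write $v(X)=\sum_{e\in X}v_e$ and $V(X)=\sum_{e\in X}p_ev_e$.

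**Screening.** This routine takes a pool $H$ of at most $m$ elements with hidden values in $[0,1]$, a nonempty family $\mathcal N$ of sets of size at most $S$, and a rate $s\le1$.

> **Screen$(H,m,\mathcal N,S,s)$.** Give weight 1 to each set of $\mathcal N$, and put $\kappa=16SL/m$. Visit $H$ in uniformly random order. For the current element $e$, let $q(e)$ be the fraction of the total weight carried by the sets that contain $e$.
> 1. If $q(e)>\kappa$, *keep* $e$.
> 2. Otherwise *drop* $e$. With probability $s$, also *inspect* it: obtain $v_e$, and multiply by $1+v_e$ the weight of every set that contains $e$.

**Neighborhood of the leader.** Let $H$ be a pool of $m$ arcs. Split the arcs leaving each item into as few *stars* of at most $\lceil m/n\rceil$ arcs as possible. There are at most $2n$ stars. To *open* a star is to run the coarse test on all its arcs.

Consider a list $(a_1,\dots,a_k)$ of opened stars, called *pivots*. For an item $z$, let $y_z$ be the number of pivots with a suspicious arc to $z$, and put
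$$f_z=L^5(1+y_z).$$
The *lifetime* of $z$ is the least $i$ such that more than $f_z$ of $a_1,\dots,a_i$ have an arc to $z$. It is infinite if there is no such $i$.

Decreasing lifetimes define an ordered partition of the items. Sort the arcs of each star by the position of their heads in this partition, breaking ties by index. Given a width $t$, the *neighbor* defined by the list consists of the first $\lfloor t\rfloor$ arcs of every star.

**Halving a pool.** The next routine takes a pool $H$ of $m$ arcs, a bound $M\ge|B\cap H|$ and a tolerance $w\le M$. Its parameters are
$$d=\frac{\sqrt{mw}}{n},\qquad r=\min\Big\{\frac{w}{2Ld},\frac{PM}{d^2}\Big\},\qquad \tau=\frac{2rL}{w},\qquad t=L^6\Big(\frac nr+d\Big).$$
It is called only when
$$m\ge P^2M^2/w,\qquad d\ge P,\qquad n\ge P. \tag{1}$$

> **Halve$(H,M,w)$.**
> 1. Coarse-test each arc with probability $L/d$. Keep every star in which a suspicious arc is found.
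> 2. Run $L$ independent *batches*. In each, coarse-test each arc with probability $\tau$, and open every star in which a suspicious arc is found.
> 3. Let $\mathcal N$ be the family of neighbors defined by lists of at most $3r$ opened stars.
> 4. Run Screen$(H',m,\mathcal N,2nt,P/d)$ on the set $H'$ of arcs not kept in step 1.
> 5. Return the set $C$ of arcs kept in steps 1 and 4, and the set $I$ of arcs inspected in step 4.

**A pass.** A *pass* on a set $R$ of arcs splits $R$ into dyadic classes $\{e:\pi<p_e\le2\pi\}$. For each class it puts $M=8\alpha/\pi$ and $w=\varepsilon/(96L^2\pi)$. Starting with $H$ equal to the class, it repeats the first rule that applies:

- If $|H|<P^2M^2/w$, retain $H$ and stop.
- If $d<P$ or $n<P$, coarse-test all of $H$, retain $B\cap H$ and stop.
- Otherwise call Halve, and replace $H$ by $C$.

The pass returns the set of retained arcs and the union of the sets $I$.

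> **One epoch of PivotRank.**
> 1. Let $R_0=\{e:p_e>\varepsilon/(16n^2)\}$.
> 2. For $j=1,\dots,L$, run a pass on $R_{j-1}$. Call its outputs $K_j$ and $I_j$, and put $R_j=R_{j-1}\setminus K_j$.
> 3. For each ranking $\sigma$ and each $j$, form the set
> $$G_{\sigma,j}=\big(F_\sigma\cap(K_1\cup\dots\cup K_j)\big)\cup\{e\in I_j:v_e>0\}.$$
> The *candidates* are those of these sets that have $p$-mass at most $10\alpha$.
> 4. Estimate $g$ on all candidates within $\varepsilon/4$, as in Appendix C.3. Reverse the leader on the candidate with the largest estimate.

**Remark 4.1 (Use of the inspected arcs).** Many unrelated errors of the leader can distract Screen from those that the best ranking repairs. In that case Screen also inspects many errors. Step 3 corrects these one by one, and the gain pays for the distraction.

## 5 Theoretical Analysis

**Theorem 5.1 (Minimax label complexity).** Let $n\ge8$, $0<\varepsilon\le1/32$ and $0\le\nu\le1/2$. Put
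$$\Lambda=\min\{n^2,\ n/\sqrt\varepsilon\}+n\nu^2/\varepsilon^2 .$$

(i) On every instance with $\mathrm{OPT}\le\nu$, PivotRank uses $\tilde O(\Lambda)$ labels. With probability at least $1-\delta$, it returns a predictor of error at most $\mathrm{OPT}+\varepsilon$.

(ii) Every learner with this guarantee for $\delta=1/10$ needs a budget of $\Omega(\Lambda)$ labels.

**Corollary 5.2 (Returning a ranking).** With $\tilde O(\Lambda)$ labels one can return a ranking of error at most $3\,\mathrm{OPT}+2\varepsilon$. Hence, for $\nu=0$, the proper label complexity is also $\min\{n^2,n/\sqrt\varepsilon\}$ up to logarithmic factors.

The factor 3 cannot be replaced by 1 at the same cost.

**Theorem 5.3 (Proper learners need more labels).** There is a constant $C_0$ such that the following holds whenever $C_0\varepsilon\le\nu\le\varepsilon^{2/3}$ and $n\ge\varepsilon^{-2}$. Suppose a proper learner achieves error $\mathrm{OPT}+\varepsilon$ with probability $9/10$ on all instances with $\mathrm{OPT}\le\nu$. Then it needs $\Omega(n\sqrt\nu/\varepsilon)$ labels, even if labels are deterministic.

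The upper bound rests on the following property. Call a star *light* if it has at most $d$ suspicious arcs.

**Lemma 5.4 (Pseudo-unimodality).** Fix a ranking $\sigma$ before a call to Halve, and let $F=F_\sigma\cap H$. With high probability, some $L^2$ or fewer neighbors in $\mathcal N$ together contain all suspicious arcs of $F$ that lie in light stars, except for at most
$$2w+L^{-2}|F\setminus B|$$
of them.

A ranking can beat the leader only on suspicious arcs, and it loses to the leader on $F\setminus B$. So a substantial improvement on the light stars, by however distant a ranking, is visible in a few neighbors.

### 5.1 Discussion

**Remark 5.1 (Origin of the rate).** A neighbor is described by $\tilde O(r)$ bits. Detecting one that holds $w$ errors therefore takes a sampling rate of about $r/w$. Its size is about $n^2/r$, so Screen may miss a fraction of about $n^2/(rm)$ of the value it drops. The inspections recover a fraction equal to the sampling rate. The two fractions agree at $r\approx n\sqrt{w/m}$, where the cost is $n\sqrt{m/w}\approx n/\sqrt\varepsilon$.

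**Remark 5.2 (Limits).** The results concern labels only. PivotRank enumerates exponentially large families, and we have not optimized the logarithmic factors. For proper learners with $\varepsilon\ll\nu\ll\sqrt\varepsilon$, we do not determine the exact complexity.

## 6 Conclusion

We have determined, up to logarithmic factors, the minimax label complexity of competing with the best ranking under an arbitrary distribution of pairs. It is the sum of a noise-free search cost and the usual estimation cost. Exploring around a leader attains it, and in a range of noise levels no proper learner does. The exact proper complexity and the computational cost of these rates remain open.

## References

- Ailon, N. An active learning algorithm for ranking from pairwise preferences with an almost optimal query complexity. *JMLR*, 2012.
- Ailon, N., Begleiter, R., Ezra, E. Active learning using smooth relative regret approximations with applications. *JMLR*, 2014.
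- Beygelzimer, A., Dasgupta, S., Langford, J. Importance weighted active learning. *ICML*, 2009.
- Bogdanov, A., Obata, K., Trevisan, L. A lower bound for testing 3-colorability in bounded-degree graphs. *FOCS*, 2002.
- Daliri, M., Mackey, L. Optimal generalized sorting. arXiv:2612.06291, 2026.
- Gauthier, C.-S., Gaudel, R., Fromont, E. UniRank: Unimodal bandit algorithm for online ranking. *ICML*, 2022.
- Hanneke, S. Agnostic active learning is always better than passive learning. *NeurIPS*, 2025.
- Hanneke, S., Yang, L. Minimax analysis of active learning. *JMLR*, 2015.
- Helmbold, D., Littlestone, N., Long, P. Apple tasting. *Information and Computation*, 2000.
- Huang, Z., Kannan, S., Khanna, S. Algorithms for the generalized sorting problem. *FOCS*, 2011.
- Jamieson, K., Nowak, R. Active ranking using pairwise comparisons. *NIPS*, 2011.
- Karp, R. Reducibility among combinatorial problems. 1972.
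- Khanna, Putterman, Song. 2026. Near-optimal generalized sorting, cited as reported by Daliri & Mackey.
- Kleitman, D., Winston, K. On the number of graphs without 4-cycles. *Discrete Mathematics*, 1982.
- Kuszmaul, W., Narayanan, S. Stochastic and worst-case generalized sorting revisited. *FOCS*, 2021.
- Littlestone, N., Warmuth, M. The weighted majority algorithm. *Information and Computation*, 1994.
- Ruzsa, I., Szemerédi, E. Triple systems with no six points carrying three triangles. 1978.

---

## A Organization of the Appendix and Conventions

Appendix B proves two lemmas about Screen. Appendix C proves the upper bounds, and Appendices D and E prove the lower bounds.

We use one concentration inequality. Let $X$ be a finite sum of adapted variables in $[0,1]$, and let $\mu$ be the sum of their conditional means. For fixed $\lambda\in(0,1]$ and $x>0$, with probability at least $1-2e^{-x}$,
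$$|X-\mu|\le\lambda\mu+x/\lambda. \tag{2}$$
Indeed, $e^y\le1+y+y^2$ for $|y|\le1$, so $\exp(\pm\lambda(X-\mu)-\lambda^2\mu)$ has mean at most 1. Taking $\lambda=1$ and $\lambda=1/2$ gives
$$X\le2\mu+x,\qquad \mu\le2X+4x. \tag{3}$$

We take $x=L$ by default. For a union bound over $e^D$ sets with $D\ge L$, we take $x=2D$. "With high probability" means with failure probability $\mathrm{poly}(n,L)e^{-L}$. The number of such statements is polynomial in $n$ and $L$, so for large $c$ they all hold with probability $1-\delta$. The choice of $c$ also makes $L$ exceed the number of dyadic classes and of halvings in every argument below.

## B Technical Lemmas

**Lemma B.1 (Screening).** Suppose $m\ge8L$ and $D\ge\max\{L,\ln|\mathcal N|\}$. Let $A$ be the set of elements dropped by Screen, and $I\subseteq A$ the set of those inspected. With high probability, at most $m/4$ elements are kept, and every $K\in\mathcal N$ satisfies
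$$v(K\cap A)\le\frac{11D+3\kappa\,v(I)}{s}.$$

*Proof.* At any time $\sum_eq(e)\le S$, so at most $S/\kappa$ elements have $q(e)>\kappa$. When $i$ elements remain, the next one is kept with probability at most $S/(\kappa i)$. These probabilities sum to at most $SL/\kappa=m/16$. By (3), at most $m/8+L\le m/4$ elements are kept.

Inspecting $e$ multiplies the total weight by $1+q(e)v_e\le\exp(\kappa v_e)$. The final weight of $K$ is at least $2^{v(K\cap I)}$. Hence
$$v(K\cap I)\le\frac{D+\kappa v(I)}{\ln2}.$$
The inspection coin is tossed after the decision to drop. So (3) gives $s\,v(K\cap A)\le2v(K\cap I)+8D$ for all $K$. Combining the two inequalities proves the claim. ∎

**Lemma B.2 (Estimation).** Consider a pool of $m_0$ elements with values in $\{0,1\}$, at most $M$ of which equal 1. Let $\mathcal F$ be a family of sets of size at most $M$, let $D\ge\max\{L,\ln|\mathcal F|\}$, and let $w\le M$. With high probability, all the numbers $v(F)$, $F\in\mathcal F$, can be estimated within $w$ from
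$$\tilde O\big(D(m_0/w+M^2/w^2)\big)$$
inspections.

*Proof.* Put $w_0=w/L$. When the current pool $H$ has $m$ elements, let
$$s=\frac{20D}{w_0}+\frac{72^2DLM^2}{mw_0^2}.$$
If $s\ge1$ or $m<8L$, inspect all of $H$, add $v(F\cap H)$ to the estimate for $F$, and stop. Otherwise run Screen$(H,m,\mathcal F,M,s)$, add $v(F\cap I)/s$ to the estimate, and continue with the kept elements. There are at most $L$ rounds, each with $O(sm+L)$ inspections. This gives the stated cost.

Consider a round that calls Screen. Since $sM\ge L$, (3) gives $v(I)\le3sM$. By Lemma B.1, for every $F$,
$$v(F\cap A)\le\bar v:=11D/s+144LM^2/m .$$
Apply (2) with $\lambda=\sqrt{D/(s\bar v)}\le1$ and $x=2D$. For every $F$,
$$\Big|\frac{v(F\cap I)}s-v(F\cap A)\Big|\le3\sqrt{\frac{D\bar v}s}\le\frac{10D}s+36M\sqrt{\frac{DL}{sm}}\le w_0 .$$
The dropped sets and the last pool partition the original pool. So the total error is at most $Lw_0=w$. ∎

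## C Proof of Theorem 5.1(i)

Fix an epoch, and assume $\mathrm{err}(h)\le\alpha$. We view the outcomes of all coarse and fine tests as drawn in advance, and condition on them. Then $B$ and $v$ are fixed. By Hoeffding's inequality, with high probability,
$$e\in B\Rightarrow\eta_e\ge\tfrac18,\qquad e\notin B\Rightarrow\beta_e\le-\tfrac12,\qquad \beta_e-\gamma\le v_e\le\max\{0,\beta_e\}. \tag{4}$$
In particular $p(B)\le8\alpha$, so the bound $M$ used in a pass is valid.

In a call to Halve, conditions (1), $w\le M$ and $m\le n^2$ imply
$$d^2\le w\le m,\qquad m\ge nd,\qquad r\ge L,\qquad \tau d\le1,\qquad M/d\le n/P. \tag{5}$$

### C.1 Proof of Lemma 5.4

Group the light stars that have a suspicious arc according to their number of suspicious arcs, using ranges $[b,2b)$ with $b$ a power of two. There are at most $L$ groups. Fix one.

We maintain a set $U$ of untreated stars, initially the whole group. If $b|U|\le w/L$, we stop and give up the suspicious arcs of $U$, of which there are at most $2w/L$. Otherwise we use the next batch to build a neighbor that treats at least half of $U$. Thus $L$ batches suffice. The set $U$ depends only on earlier batches.

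*Choice of the pivots.* Put $\rho=r/|U|$. The batch opens the stars of $U$ independently. Since $\tau b\le\tau d\le1$, each is opened with probability at least
$$1-(1-\tau)^b\ge\tau b/2=rLb/w\ge\rho .$$
By thinning, which happens only in the analysis, we get a set of opened stars that contains each star of $U$ independently with probability exactly $\rho$. By (3) and (5), it has at most $3r$ members. List them by their tails, from worst to best in $\sigma$. Let $K\in\mathcal N$ be the neighbor defined by this list.

Call an arc $(u,z)$ in a star of $U$ *alive* if at most $f_z$ pivots have an arc to $z$ and a tail equal to or worse than $u$. Equivalently, the lifetime of $z$ exceeds the number of pivots whose tail is equal to or worse than $u$. So the alive arcs of a star come first in its sorted order. **If a star has at most $t$ alive arcs, they all belong to $K$.**

*Most stars have few alive arcs.* Fix $z$, and list the stars of $U$ that have an arc to $z$, from worst tail to best. Their tails are distinct. The stars whose arc to $z$ is alive form a prefix, and this prefix contains at most $f_z$ pivots. Apply (3) to all prefixes at once. The length of this prefix is then at most $(2f_z+4L)/\rho\le3f_z/\rho$.

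The pivots are light, so $\sum_zy_z\le3rd$. The average number of alive arcs per star of $U$ is therefore at most
$$\frac3r\sum_zf_z\le\frac{3L^5(n+3rd)}r\le\frac t2 .$$
At least half of the stars of $U$ have at most $t$ alive arcs. We declare those stars treated.

*Most reversed suspicious arcs are alive.* Let $\bar x_z$ and $\bar y_z$ count the arcs from stars of $U$ to $z$ that lie in $F\setminus B$ and in $B$, respectively. Let $x_z$ and $y_z$ be the same counts over the pivots. Call $z$ *bad* if $\bar y_z<L^{-3}\bar x_z$. We give up the suspicious arcs from $U$ to bad heads. There are at most $L^{-3}\sum_z\bar x_z$ of them.

If $z$ is not bad, two applications of (3) give
$$x_z\le2\rho\bar x_z+L\le2L^3\rho\bar y_z+L\le2L^3(2y_z+4L)+L .$$
Hence $x_z+y_z\le f_z$.

Now let $(u,z)\in F$ be an arc in a star of $U$, with $z$ not bad. The ranking $\sigma$ prefers $z$ to $u$, and so to every tail worse than $u$. Each pivot counted in the definition of "alive" therefore has its arc to $z$ in $F$. There are at most $x_z+y_z\le f_z$ such pivots, so $(u,z)$ is alive. If its star is treated, it belongs to $K$.

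*Total.* We used at most $L$ neighbors for each of at most $L$ groups. The stopping rule gives up at most $2w$ arcs in all. Each arc of $F\setminus B$ lies in at most one group and is counted in at most $L$ steps. So the bad heads account for at most $L^{-2}|F\setminus B|$ arcs. ∎

### C.2 Guarantee of Halve

**Lemma C.1.** Fix $\sigma$ before a call to Halve, and let $F=F_\sigma\cap H$. With high probability, $|C|\le m/2$ and
$$v(F\setminus C)\le\tfrac12v(I)+3w+L^{-2}|F\setminus B| .$$
Moreover, the call makes $\tilde O(n\sqrt{m/w}+nM^2/w^2)$ coarse tests and at most $3n$ fine tests.

*Proof. Size.* By (3) and (5), step 1 finds at most $2LM/d+L\le n/8$ suspicious arcs. A star has at most $2m/n$ arcs, so step 1 keeps at most $m/4$ arcs. By Lemma B.1, so does step 4.

*Value.* Step 1 misses a given star that is not light with probability at most $(1-L/d)^d\le e^{-L}$. So we may assume that $A=H\setminus C$ meets only light stars.

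We have $\ln|\mathcal N|\le3r\ln(2n+1)\le rL=:D$. The identity $n^2/m=w/d^2$, the definition of $r$, and (1) give
$$\frac{n^2}{rm}\le\frac{2L}d+\frac w{PM},\qquad \frac{nd}m=\sqrt{\frac wm}\le\frac w{PM}.$$
The threshold of Screen therefore satisfies
$$\kappa=32L^7\Big(\frac{n^2}{rm}+\frac{nd}m\Big)\le64L^7\Big(\frac Ld+\frac w{PM}\Big).$$

The rate is $s=P/d$, and $sM\ge L$. By (3), at most $3sM$ suspicious arcs are inspected, so $v(I)\le3sM$. Also $D/s\le w/(2P)$. By Lemma B.1, every neighbor $K$ satisfies
$$v(K\cap A)\le\frac{5.5\,w+192L^8v(I)+576L^7w}{P}\le\frac{v(I)+w}{2L^2}.$$
Values are at most 1 and vanish outside $B$. We sum over the neighbors given by Lemma 5.4 and add the excepted arcs. This proves the inequality.

*Cost.* Sampling arcs in steps 1, 2 and 4 takes $O(Pm/d)=O(Pn\sqrt{m/w})$ coarse tests. Opening stars takes at most $L(2\tau M+L)\cdot2m/n$. Here $m/n\le n$, and $r\le PM/d^2$ gives
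$$\tau Mm/n\le2LP\,nM^2/w^2 .$$
Finally, by (5), the number of fine tests is at most $3sM=3PM/d\le3n$. ∎

### C.3 Final Step of the Proof

Let $\sigma^*$ be a best ranking, and from now on let $F=F_{\sigma^*}$. Then $p(F)\le\mathrm{err}(h)+\mathrm{OPT}\le2\alpha$ and $g(F)=\mathrm{err}(h)-\mathrm{OPT}$. Put $b_j=p\big((F\cap R_j)\setminus B\big)$.

**One pass.** A pass has at most $L$ classes, with at most $L$ calls to Halve in each. The sets $I$ of these calls are disjoint and lie in $R_j$. The two stopping rules drop no value. Multiply the inequality of Lemma C.1 by $2\pi$ and sum over all calls. Since $\pi w=\varepsilon/(96L^2)$, we obtain
$$V(F\cap R_j)\le V(I_j)+\frac\varepsilon{16}+\frac2Lb_{j-1}. \tag{6}$$

Each class retains at most $P^2M^2/w$ arcs, so $p(K_j)=\tilde O(\alpha^2/\varepsilon)$.

The second stopping rule costs $m\le Pn\sqrt{m/w}$ coarse tests. If $d<P$, this follows from $m=dn\sqrt{m/w}$. If $n<P$, it follows from $w\le m\le n^2$.

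In every class, $m\le1/\pi$, so $m/w=\tilde O(1/\varepsilon)$. Also $M/w=\tilde O(\alpha/\varepsilon)$. No arc is tested twice, and a fine test uses $\tilde O(\alpha^2/\varepsilon^2)$ labels. So the $L$ passes together use
$$\tilde O\big(\min\{n^2,n/\sqrt\varepsilon\}+n\alpha^2/\varepsilon^2\big) \tag{7}$$
labels.

**A good candidate exists.** Some $j\le L$ satisfies $b_{j-1}\le2b_j+\varepsilon/16$. Otherwise we would have $b_0>2^{L-1}\varepsilon/16>1$. For this $j$, (4) and (6) give
$$g(F\cap R_j)\le V(F\cap R_j)+\gamma\,p(F)-\frac{b_j}2\le V(I_j)+\frac\varepsilon{16}+\frac\varepsilon{128}+\frac\varepsilon8 .$$
The arcs outside $R_0$ have mass at most $\varepsilon/32$. By (4), the arcs of $I_j$ with positive value have gain at least $V(I_j)$. They are disjoint from $K_1\cup\dots\cup K_j$. Hence
$$g(G_{\sigma^*,j})\ge g(F)-\varepsilon/4 .$$
This set lies in $F\cup B$, so it has mass at most $10\alpha$ and is a candidate.

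**Selecting a candidate.** There are at most $L\cdot n!\le e^D$ candidates, with $D=nL$. Their union $Z$ lies in $B\cup K_1\cup\dots\cup K_L$, so $p(Z)=\tilde O(\alpha^2/\varepsilon)$. We have $g(G)=2\sum_{e\in G}p_e\eta_e-p(G)$, and $p(G)$ is known. It is thus enough to estimate $\sum_{e\in G}p_e\eta_e$ within $\varepsilon/8$.

Draw $N=\lceil2048D\alpha/\varepsilon^2\rceil$ pairs from $p$. Attach to each a fresh label, not yet requested. Give it value 1 if the label contradicts $h$, and value 0 otherwise.

Apply (2) with $\lambda=\varepsilon/(32\alpha)$ and $x=2D$. For every candidate $G$, the total value of the draws in $G$ is within $N\varepsilon/16$ of $N\sum_{e\in G}p_e\eta_e$.

By (3), each candidate contains at most $21\alpha N$ draws, and at most $21\alpha N$ draws have value 1. At most $2Np(Z)+L$ draws fall in $Z$. Apply Lemma B.2 to the draws in $Z$, with $M=21\alpha N$ and $w=N\varepsilon/16$. It gives the required estimates from
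$$\tilde O\big(n(p(Z)/\varepsilon+\alpha^2/\varepsilon^2)\big)=\tilde O(n\alpha^2/\varepsilon^2)$$
labels.

The selected candidate has gain at least $g(F)-3\varepsilon/4$. So the epoch returns a predictor of error at most $\mathrm{OPT}+\varepsilon$.

**All epochs.** In the first epoch $\alpha\ge1$, so $\mathrm{err}(h)\le\alpha$. An epoch of accuracy $\varepsilon$ returns error at most $\nu+\varepsilon$, which is the value of $\alpha$ in the next epoch. Summing (7) over the epochs gives $\tilde O(\Lambda)$. Stopping the algorithm when it exceeds this budget makes the label bound deterministic. ∎

**Proof of Corollary 5.2.** Let $\hat h$ be the output of PivotRank. Return the ranking whose disagreement with $\hat h$ has the smallest $p$-mass. Comparing with $\sigma^*$, this mass is at most $\mathrm{err}(\hat h)+\mathrm{OPT}$. The ranking therefore has error at most $2\,\mathrm{err}(\hat h)+\mathrm{OPT}\le3\,\mathrm{OPT}+2\varepsilon$. ∎

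## D Proof of Theorem 5.1(ii)

**Lemma D.1 (Search).** Each of several boxes has $k$ cells, one of which is special. The special cells are uniform and independent. Then $q$ adaptive probes find at most $4q/k$ special cells in expectation.

*Proof.* At most $2q/k$ boxes receive $k/2$ probes or more. A probe into a box with fewer than $k/2$ earlier probes finds a new special cell with probability at most $2/k$. ∎

**First term.** Let $k=\min\{\lfloor n/2\rfloor,\lfloor(2\varepsilon)^{-1/2}\rfloor\}\ge4$ and $N=\lfloor n/(2k)\rfloor$. Let $p$ be uniform on $N$ disjoint copies of $K_{k,k}$. In each copy, all labels point from left to right, except on one uniformly random pair. This orientation is acyclic, so $\mathrm{OPT}=0$.

A predictor of error at most $\varepsilon$ is wrong on at most $\varepsilon Nk^2\le N/2$ pairs. So it identifies the special pair in at least $N/2$ copies. After its $q$ queries, let the learner probe one guess in each copy. Lemma D.1 gives
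$$\frac9{10}\cdot\frac N2\le\frac{4(q+N)}{k^2}.$$
Hence $q\ge Nk^2/20=\Omega(\min\{n^2,n/\sqrt\varepsilon\})$.

**Second term.** We recall the standard argument. If $\nu<16\varepsilon$, this term is $O(n)$ and is covered by the first.

Otherwise, take $N=\lfloor n/2\rfloor-1$ disjoint pairs, each of mass $\nu/N$. Put the remaining mass on one more disjoint pair, with a fixed label. The labels of the $N$ pairs have probabilities $(1\pm\theta)/2$, with independent uniform signs and $\theta=8\varepsilon/\nu\le1/2$. Then $\mathrm{OPT}\le\nu$, and each wrong sign costs $8\varepsilon/N$.

A successful learner gets at most $N/8+N/10<N/4$ signs wrong in expectation. The KL divergence between the two label distributions is at most $3\theta^2$. By Assouad's lemma, with Pinsker's and Jensen's inequalities, the expected number of wrong signs is at least
$$\frac N2\Big(1-\sqrt{\frac{3\theta^2q}{2N}}\Big).$$
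Hence $q\ge N/(6\theta^2)=\Omega(n\nu^2/\varepsilon^2)$. ∎

## E Proof of Theorem 5.3

We hide one satisfiable parity system among $J$ systems. A near-optimal ranking will reveal which one it is, while reading one right-hand side will cost about $b^2$ labels.

Let $b=\lceil C_1/\sqrt\nu\rceil$ and $J=\lfloor c_1\nu/\varepsilon\rfloor$. We choose $C_1$ large, then $c_1$ small, then $C_0$ large. The hypotheses give $100\le J\le b$. Let $Q\ge J^2$ be a multiple of 8, fixed in E.2, and put $N=JQ/8$.

### E.1 The Parity Systems

There is a constant $c_2>0$ with the following property. For large $N$, there exist $N$ sums of three variables over $\mathbb F_2$, on $\lceil N/100\rceil$ variables, of which any $c_2N$ or fewer are linearly independent.

To see this, choose all $3N$ variables independently and uniformly. If $k$ of the sums add up to zero, they involve at most $3k/2$ distinct variables. The probability that some $k$ sums do so is at most
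$$(eN/k)^k\,e^{3k/2}\,(150k/N)^{3k/2}=\big(O(\sqrt{k/N})\big)^k .$$
These bounds add up to less than 1 over $k\le c_2N$.

Fix such left-hand sides and use them in all $J$ systems. Choose $j^*\in[J]$ uniformly. The right-hand sides of system $j^*$ are the values of the sums at a uniformly random assignment. All other right-hand sides are independent uniform bits.

With probability at least $1-J2^{\lceil N/100\rceil}e^{-N/8}\ge0.99$, no assignment satisfies more than $3N/4$ equations of any system $j\ne j^*$. Call this event $\mathcal E$.

### E.2 The Instance

We specify weighted arcs. An arc $u\to z$ means that the label always prefers $u$ to $z$. The distribution $p$ is proportional to the weights.

**Links.** Take a left grid $[J]\times[Q]$ and a separate right grid $[2J]\times[2Q]$. Each grid point carries a group of $b$ items. For a left point $x$ and $j\in[J]$, the *link* $(x,j)$ joins $x$ to the right point $x+(j,j^2)$. It carries all $b^2$ arcs from the left group to the right group, each of weight 1.

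Identify the $8N$ left points with the pairs (equation, triple of bits). The link $(x,j)$ is *marked* if its triple satisfies its equation in system $j$. For each system and each equation, draw an independent uniform position in $[b^2]$. In the marked links of that system and equation, reverse the arc at that position.

**Conflicts.** Define a graph $\Gamma$ whose nodes have rewards.

- Each link is a node of reward 0.
- Each variable has two complementary *guards*, one for each of its values. Each system $j$ has complementary guards $\mathrm{on}_j$ and $\mathrm{off}_j$.
- Complementary guards are adjacent, and the nodes $\mathrm{on}_j$ form a clique.
- A link $\ell$ of system $j$ *conflicts* with $\mathrm{off}_j$ and with the value guards that contradict its triple. For each conflict with a guard $a$, add a path $\ell-a'-a''-a$ with two new inner nodes of reward 1.
- Both guards of a complementary pair have reward equal to the number of conflicts that involve the pair.

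Let $\Sigma$ be the number of paths plus the sum, over complementary pairs, of their common reward.

Each node $a$ of $\Gamma$ gets two new items $a^-$ and $a^+$. Its *cap* is the larger of 1 and its reward. We add three kinds of arcs.

- Each node $a$ of positive reward gets an arc $a^-\to a^+$, with weight equal to its reward.
- Each edge $\{a,c\}$ gets arcs $a^+\to c^-$ and $c^+\to a^-$, with weight equal to the smaller of the two caps.
- Each link $\ell$ gets arcs of weight 1 from every item of its left group to $\ell^+$, and from $\ell^-$ to every item of its right group.

There are $8JN$ links and $J\le b$. So the total weight is $W=\Theta(JNb^2)$, and there are $\Theta(Nb)$ items. Take $Q$ as large as $n$ permits, so that $N=\Theta(n/b)$. The requirement $Q\ge J^2$ holds because $J^3b=O(\varepsilon^{-4/3})$, $n\ge\varepsilon^{-2}$ and $\varepsilon\le C_0^{-3}$.

For a set $X$ of nodes, let $\mathrm{val}(X)$ be its total reward plus its number of marked links. Let $T=O(JN)$ be the value of the set of all nodes.

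### E.3 A Good Ranking Exists

Let $X$ consist of the following nodes:

- $\mathrm{on}_{j^*}$, and $\mathrm{off}_j$ for all $j\neq j^*$;
- the value guards of the planted assignment;
- the $N$ links of system $j^*$ that agree with this assignment, all of which are marked;
- on each path, $a''$ if the link is in $X$, and $a'$ otherwise.

The set $X$ is independent and has value $\Sigma+N$. Delete the reward arcs of the nodes outside $X$, and the reversed arcs of the marked links outside $X$. The deleted weight is $T-\Sigma-N$. We claim that the remaining arcs are acyclic.

A cycle that uses only items of $\Gamma$ would alternate between reward arcs and edge arcs. This is impossible because $X$ is independent.

Now follow a directed path that leaves a group through $\ell^+$. It continues to $(a')^-$ for an inner node $a'$ adjacent to $\ell$. It can go further only if $a'\in X$. In that case $\ell\notin X$ and $a''\notin X$, so it can return to a group only through $\ell^-$. Such a detour therefore acts as a left-to-right arc of a link outside $X$.

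Give a left point $x$ the height $x_2-2j^*x_1$, and a right point $y$ the height $y_2-2j^*y_1+(j^*)^2$. Along a link of system $j$, the height increases by $(j-j^*)^2$. The remaining reversed arcs belong to system $j^*$, so they preserve the height. A cycle can thus use only links of system $j^*$. These links form a matching, so the cycle stays in one link. But a link with at most one reversed arc is acyclic. This proves the claim.

Hence some ranking violates weight at most $T-\Sigma-N$. In particular $\mathrm{OPT}\le T/W=O(b^{-2})\le\nu$.

### E.4 A Near-Optimal Ranking Reveals $j^*$

Given a ranking, let $X_0$ be the set of nodes $a$ for which $a^-$ precedes $a^+$. The following violated arcs are all distinct.

- A node outside $X_0$ violates its reward arc, if it has one.
- A marked link outside $X_0$ violates its reversed arc or one of the two arcs that join the ends of that arc to $\ell^+$ and $\ell^-$.
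- An edge inside $X_0$ violates one of its two arcs.

For each edge inside $X_0$, delete an endpoint of smaller cap. This yields an independent set $X$ that depends only on the ranking. The violated weight is at least $T-\mathrm{val}(X)$.

We now bound $\mathrm{val}(X)$. The set $X$ contains at most one inner node per path and at most one guard per complementary pair. Discard each link of $X$ that has a path with no inner node in $X$. Also discard each link that has a conflict with a pair having no guard in $X$. The number of discarded links is at most the amount by which the reward of $X$ falls short of $\Sigma$.

Consider a remaining link and a guard $a$ in conflict with it. Then $a''\in X$, so $a\notin X$, so the complement of $a$ is in $X$. The remaining links therefore belong to the unique system $j$ with $\mathrm{on}_j\in X$, and they agree with a single assignment. In particular there is at most one of them per equation.

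On $\mathcal E$, if $\mathrm{on}_{j^*}\notin X$, it follows that $\mathrm{val}(X)\le\Sigma+3N/4$. By E.3, the excess error of the ranking is then at least
$$\frac N{4W}=\Theta\Big(\frac1{Jb^2}\Big)>\varepsilon .$$
So a successful proper learner identifies $j^*$ with probability at least $0.89$.

### E.5 Identifying $j^*$ Is Expensive

Only the arcs between groups have unknown labels. We strengthen each query to such an arc as follows. If the arc is at the special position of its system and equation, we report a *hit* and reveal that right-hand side. Otherwise we report a miss. This answer determines the label.

Consider the null experiment in which all right-hand sides are uniform and independent of $j^*$. Say that a system is *exhausted* once more than $c_2N$ of its equations have been hit.

Suppose $q\le c_2JNb^2/40$. By Lemma D.1, at most $4q/b^2$ equations are hit in expectation, so at most $J/10$ systems are exhausted in expectation. In the null experiment, system $j^*$ is therefore exhausted with probability at most $1/10$. It is named by the learner with probability at most $1/J$.

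By E.1, any $c_2N$ or fewer right-hand sides of the planted system are independent and uniform. So the real and null experiments can be coupled until system $j^*$ is exhausted. In the real experiment, the learner thus identifies $j^*$ with probability at most $1/10+1/J<0.89$. This contradicts E.4. Hence
$$q=\Omega(JNb^2)=\Omega(nJb)=\Omega(n\sqrt\nu/\varepsilon).\qquad∎$$
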